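\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\K}{\mathcal K}
\newcommand{\Tr}{\mathcal T}

\title{Time domain decomposition from optimal control\\
to null controllability with localized controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the alternating Schwarz algorithm in time for the heat equation on a bounded convex or $C^1$ domain of dimension at most three, controlled from any set $\omega$ of positive measure. For any number of subdomains, the iteration operator of the optimization problem tends in norm to that of the null controllability problem when the tracking weight tends to zero and the final weight to infinity. For null controllability, the algorithm converges for all partitions with a given last interface if and only if this interface lies below a threshold. The length required of the last subdomain is bounded independently of $\omega$ in one dimension. For long horizons and a ball of radius $r\to0$ with almost any center, it is asymptotic to an explicit multiple of $\ln\ln(1/r)$ in almost every rectangle, and equals $(\ln(1/r))^{1/3+o(1)}$ in almost every three-dimensional box.
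\end{abstract}

\section{Introduction}\label{sec:1}

Penalizing the final state is a classical way of replacing a controllability problem by an optimization problem; see~\cite{Boyer} for a review. Lagnese~\cite{Lagnese} studied what happens to a domain decomposition method in the limit of infinite penalization, for spatial decompositions of hyperbolic networks. For parabolic optimization problems, Gander and Kwok~\cite{GK} showed that Schwarz methods in time can converge without overlap. Variants are analyzed in~\cite{GL}, and many subdomains in~\cite{LV}. Cocquet and Lu~\cite{CL} recently carried these methods over to null controllability. In~\cite{CL,GK,GL,LV} the control acts on the whole spatial domain, so that the eigenmodes decouple.

Here the control may be localized. Let $\Omega\subset\mathbb R^n$, $n=1,2,3$, be a bounded connected open set which is convex or of class $C^1$. Let $\omega\subset\Omega$ be measurable with $|\omega|>0$, and let $\chi$ be its indicator function. We set $H:=L^2(\Omega)$, with norm $\norm\cdot$, and $A:=-\kappa\Delta$ with Dirichlet conditions, $\kappa>0$. We write $\norm\cdot_{a,b}$ for the norm of $L^2(a,b;H)$. Given $y_0\in H$, a target $\hat y\in C([0,T];H)$ and weights $\alpha\ge0$, $\gamma,\nu>0$, the optimization problem is
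\begin{equation}\label{P1}
\begin{gathered}
\min_{y,u}\ \frac\alpha2\norm{y-\hat y}_{0,T}^2+\frac\gamma2\norm{y(T)-\hat y(T)}^2+\frac\nu2\norm u_{0,T}^2\\
\text{s.t.}\quad \partial_ty+Ay=\chi u,\quad y(0)=y_0,
\end{gathered}\tag{P1}
\end{equation}
and the controllability problem is
\begin{equation}\label{P2}
\min_u\ \frac\nu2\norm u_{0,T}^2\quad\text{s.t.}\quad \partial_ty+Ay=\chi u,\quad y(0)=y_0,\quad y(T)=0.\tag{P2}
\end{equation}
The analysis in~\cite{CL} concerns $\omega=\Omega$, finite differences in space, and two subdomains with interface $\Gamma$. It shows that, for $\alpha=0$, the contraction factor of each mode for~\eqref{P1} tends to the one for~\eqref{P2} as $\gamma\to\infty$ \cite[Theorem~2]{CL}. It also shows \cite[Theorem~3]{CL} that the algorithm for~\eqref{P2} converges if
\begin{equation}\label{eq:CL}
\Gamma<\frac1{2\mu_1}\ln\frac{1+e^{2\mu_1T}}2,
\end{equation}
where $\mu_1$ is the smallest eigenvalue of the spatial operator.

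After relating the two problems in Section~\ref{sec:2}, we strengthen both results in Section~\ref{sec:3}. For every $\omega$ and every number of subdomains, the iteration operators of the continuous problems converge in norm as $(\alpha,\gamma)\to(0,\infty)$, and so do the convergence factors (Theorem~\ref{thm:limit}). Condition~\eqref{eq:CL} is the case $\omega=\Omega$ of a condition $\Gamma<\Gamma_*$ on the last interface. For~\eqref{P2}, this condition is sufficient with any number of subdomains and necessary with two (Theorem~\ref{thm:threshold}).

Most of the work goes into locating $\Gamma_*$, in Sections~\ref{sec:4} and~\ref{sec:5}. For small $\omega$, the role of $1/\mu_1$ is taken by a partial sum of the reciprocal eigenvalues. Let $\tau_*:=\sup_T(T-\Gamma_*)$ be the length that the last subdomain must exceed on long horizons. We prove that $\tau_*\le4|\Omega|^2/(3\pi\kappa)$ for every $\omega$ if $n=1$. If $\omega$ stays in a fixed compact subset of $\Omega$ and $|\omega|\to0$, then $\tau_*=O(\ln\ln(1/|\omega|))$ for $n=2$ and $\tau_*=O(\sqrt{\ln(1/|\omega|)})$ for $n=3$ (Theorem~\ref{thm:general}). For almost every rectangle or box, almost every $x_0$ and $\omega=B(x_0,r)$, we obtain as $r\to0$ (Theorem~\ref{thm:box})
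\[
\tau_*\sim\frac{|\Omega|}{2\pi\kappa}\ln\ln\frac1r\quad(n=2),\qquad
\tau_*=\Big(\ln\frac1r\Big)^{1/3+o(1)}\quad(n=3).
\]

\section{Relation between the two optimality systems}\label{sec:2}

We first need the observability of the heat equation, with its dependence on $\omega$. Let $\mu_1<\mu_2<\cdots$ be the \emph{distinct} eigenvalues of $A$, and let $H_\Lambda$ be the sum of the eigenspaces with $\mu_i\le\Lambda$. Fix a compact set $\Omega_0\subset\Omega$ with $|\omega\cap\Omega_0|>0$, and put
\[
L:=\ln\big(e+|\omega\cap\Omega_0|^{-1}\big),\qquad f_\phi(s):=\chi e^{-sA}\phi\quad(\phi\in H).
\]
Unless otherwise stated, $C$ and $c$ are positive constants depending only on $\Omega$, $\Omega_0$ and $\kappa$. We call a pair $(\Lambda,W)$ \emph{admissible} if $\Lambda\ge1$, $W\ge2$ and
\[
\norm v\le\tfrac13e^W\norm{f_v}_{0,1/\Lambda}\qquad\text{for all }v\in H_\Lambda.
\]
The next two lemmas are versions of known results; see~\cite{AEWZ,LL,LR,NTTV}. We prove them in the form we need, from two published facts.
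\begin{itemize}
\item If $R\le1$ and $B(x_0,4R)\subset\Omega$, then $\norm v\le e^{C_R\sqrt\Lambda}\norm v_{L^2(B(x_0,R))}$ for all $\Lambda\ge1$ and $v\in H_\Lambda$ \cite[Theorem~3 and Remark~6]{AEWZ}.
\item If $g$ is holomorphic in $|z|<5$, $g(0)=1$, $|g|\le M$ in $|z|\le4$, and $E\subset[0,1]$ has positive measure, then $1\le(C/|E|)^{\log_2M}\sup_E|g|$ with an absolute constant $C$ \cite[Lemma~1]{Kov}.
\end{itemize}

\begin{lemma}\label{lem:spectral}
There is $C_1=C_1(\Omega,\Omega_0,\kappa)\ge2$ such that $(\Lambda,C_1L\sqrt\Lambda)$ is admissible for all $\Lambda\ge1$.
\end{lemma}

\begin{proof}
Let $v=\sum v_i\in H_\Lambda$, with $Av_i=\mu_iv_i$ and $\norm v=1$. The function $\sum\cosh(s\sqrt{\mu_i/\kappa})v_i(x)$ is harmonic in $\Omega\times(-1,1)$, with $L^2$ norm at most $e^{C\sqrt\Lambda}$. By interior estimates, there is $R=R(\Omega,\Omega_0)\le1$ such that, for each $x_0\in\Omega_0$, we have $B(x_0,11R)\subset\Omega$ and $v$ has a holomorphic extension bounded by $e^{C\sqrt\Lambda}$ to the complex ball of center $x_0$ and radius $11R$.

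Cover $\Omega_0$ by finitely many balls of radius $R$ centered in $\Omega_0$. One of them, $B$, satisfies $|\omega\cap B|\ge ce^{-L}$. By the first fact, $|v(x')|\ge e^{-C\sqrt\Lambda}$ at some $x'\in B$. The set $F$ of points of $\omega\cap B$ where $|v|^2\le2\norm{\chi v}^2/|\omega\cap B|$ has measure at least $|\omega\cap B|/2$. Polar coordinates at $x'$, used as in~\cite{Kov} following Nazarov, give a unit vector $\xi$ such that $E:=\{z\in[0,1]:x'+2Rz\xi\in F\}$ has measure at least $ce^{-L}$. The second fact, applied to $g(z)=v(x'+2Rz\xi)/v(x')$, yields
\[
\norm v\le e^{CL\sqrt\Lambda}\norm{\chi v}.
\]
Finally we apply this to $e^{-sA}v$, whose norm is at least $\norm v/e$ for $0<s<1/\Lambda$, and integrate in $s$.
\end{proof}

The first part of the next lemma is one step of the Lebeau--Robbiano iteration~\cite{LR}.

\begin{lemma}\label{lem:step}
Let $(\Lambda,W)$ be admissible, $s,E\ge0$ and $s':=s+E/\Lambda$. If $\norm{e^{-sA}\phi}\le e^E$ and $\norm{f_\phi}_{s',s'+1/\Lambda}\le1$, then $\norm{e^{-s'A}\phi}\le e^W$. Moreover,
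\begin{equation}\label{eq:obs}
\norm{e^{-sA}\phi}\le e^{C(L+L^2/s)}\norm{f_\phi}_{0,s}\qquad\text{for all }s>0,\ \phi\in H.
\end{equation}
\end{lemma}

\begin{proof}
Write $e^{-s'A}\phi=v+v'$ with $v\in H_\Lambda$ and $v'\perp H_\Lambda$. Then $\norm{v'}\le1$, hence $\norm{f_v}_{0,1/\Lambda}\le2$, and $\norm{v+v'}\le\frac23e^W+1\le e^W$.

For~\eqref{eq:obs}, assume $\norm{f_\phi}_{0,s}\le1$. Set $\sqrt{\Lambda_j}:=2^j(1+6C_1L/s)$ and $W_j:=C_1L\sqrt{\Lambda_j}$, and choose $j_0$ with $\norm\phi\le e^{W_{j_0+1}}$. Starting at time $0$, apply the first part with $(\Lambda_j,W_j)$ and $E=W_{j+1}$, for $j=j_0,\dots,0$. All the time intervals involved lie in $(0,s)$, because $\sum_j(W_{j+1}+1)/\Lambda_j\le6C_1L/\sqrt{\Lambda_0}\le s$. Hence $\norm{e^{-sA}\phi}\le e^{W_0}$, and~\eqref{eq:obs} follows by homogeneity.
\end{proof}

With $u=\nu^{-1}\chi\lambda$, the optimality systems of~\eqref{P1} and~\eqref{P2} consist of the state equation
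\begin{equation}\label{eq:state}
\partial_ty+Ay=\nu^{-1}\chi\lambda
\end{equation}
with $y(0)=y_0$, completed respectively by
\begin{align}
\partial_t\lambda-A\lambda&=\alpha(y-\hat y),&\lambda(T)&=-\gamma\big(y(T)-\hat y(T)\big),\label{S1}\tag{S1}\\
\partial_t\lambda-A\lambda&=0,&y(T)&=0.\label{S2}\tag{S2}
\end{align}
We treat~\eqref{S2} as the case $(\alpha,\gamma)=(0,\infty)$. Its adjoint state need not have a value at $T$, so we specify the function spaces, as is usual in the Hilbert uniqueness method.

A \emph{free adjoint state} is a function $\psi:(-\infty,T)\to H$ with $\psi(t)=e^{-(t'-t)A}\psi(t')$ for $t\le t'<T$. It is \emph{regular} if $\psi(t)=e^{-(T-t)A}\phi$ for some $\phi=:\psi(T)\in H$. Fix $\Gamma\in[0,T)$ and set
\[
|\psi|_\gamma^2:=\norm{\chi\psi}_{\Gamma,T}^2+\frac\nu\gamma\norm{\psi(T)}^2\quad(\gamma<\infty),\qquad|\psi|_\infty:=\norm{\chi\psi}_{\Gamma,T}.
\]
For $\gamma<\infty$, let $V_\gamma$ be the Hilbert space of regular states with the norm $|\cdot|_\gamma$. Let $V_\infty$ be the space of free adjoint states with $|\psi|_\infty<\infty$, in which we seek the adjoint state of~\eqref{S2}. By~\eqref{eq:obs}, the map $\psi\mapsto\psi(t)$ is bounded on $V_\infty$ for each $t<T$. Hence $V_\infty$ is a Hilbert space. Regular states are dense in it, since $\psi(\cdot-\delta)$ is regular for $\delta>0$ and translations are continuous in $L^2$. The trace $\Tr_\gamma:V_\gamma\to H$, $\psi\mapsto\psi(\Gamma)$, satisfies $\norm{\Tr_\gamma}\le\norm{\Tr_\infty}$. It is compact, because $\psi(\Gamma)=e^{-(t-\Gamma)A}\psi(t)$ for $\Gamma<t<T$.

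Consider now both systems on $(\Gamma,T)$, with $\hat y=0$ and $y(\Gamma)=z$. A solution of~\eqref{eq:state} and a free adjoint state $\psi$ satisfy
\begin{equation}\label{eq:dual}
\nu\ip{y(t')}{\psi(t')}-\nu\ip{y(t)}{\psi(t)}=\int_t^{t'}\ip{\chi\lambda}\psi,
\end{equation}
where $t'=T$ is allowed if $\psi$ is regular. For $\alpha=0$ and $\gamma\in(0,\infty]$, the final condition is therefore equivalent to
\begin{equation}\label{eq:var}
(\lambda,\psi)_\gamma=-\nu\ip z{\psi(\Gamma)}\qquad\text{for all }\psi\in V_\gamma,
\end{equation}
whose unique solution is $\lambda=-\nu\Tr_\gamma^*z$. For $\Gamma=0$, $z=y_0$ and $\gamma=\infty$ this gives the solution of~\eqref{P2}, since by duality and density $\chi\lambda$ is orthogonal to any difference of two null controls. For $\alpha>0$ and $\gamma<\infty$, the system has a unique solution by strict convexity. In all cases we define $R_{\alpha,\gamma}$ by $\lambda(\Gamma)=-\nu R_{\alpha,\gamma}z$, so that $R_{0,\gamma}=\Tr_\gamma\Tr_\gamma^*$.

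\begin{lemma}\label{lem:R}
We have $\norm{R_{\alpha,\gamma}-R_{0,\infty}}\to0$ as $(\alpha,\gamma)\to(0,\infty)$.
\end{lemma}

\begin{proof}
By density of the regular states,
\[
\ip{R_{0,\gamma}z}z=\sup_{\psi\in V_\gamma}\big(2\ip z{\psi(\Gamma)}-|\psi|_\gamma^2\big)
\]
increases to $\ip{R_{0,\infty}z}z$ as $\gamma\to\infty$. These operators are compact, so their quadratic forms are weakly continuous on the closed unit ball of $H$, which is weakly compact. By Dini's theorem the convergence is uniform on this ball. Since the operators are self-adjoint, $\norm{R_{0,\gamma}-R_{0,\infty}}\to0$.

In the rest of the proof, $C$ is independent of $\alpha$, $\gamma$ and $z$. Let $(y,\lambda)$ and $(y^0,\lambda^0)$ be the solutions for $(\alpha,\gamma)$ and $(0,\gamma)$, with $\gamma<\infty$ and the same $z$. Put
\[
\tilde\lambda(t):=-\alpha\int_t^Te^{-(s-t)A}y(s)\,ds,\qquad\psi:=\lambda-\lambda^0-\tilde\lambda\in V_\gamma.
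\]
We have $\psi(T)=-\gamma(y-y^0)(T)$, so~\eqref{eq:dual} applied to $y-y^0$ gives $|\psi|_\gamma^2=-\int_\Gamma^T\ip{\chi\tilde\lambda}\psi$. Thus $|\psi|_\gamma\le C\alpha\norm y_{\Gamma,T}$, and
\begin{equation}\label{eq:alpha}
\sup_t\norm{(y-y^0)(t)}+\norm{(\lambda-\lambda^0)(\Gamma)}\le C\alpha\norm y_{\Gamma,T}.
\end{equation}
Since $|\lambda^0|_\gamma\le\nu\norm{\Tr_\infty}\norm z$, we have $\norm{y^0}_{\Gamma,T}\le C\norm z$. For small $\alpha$, \eqref{eq:alpha} gives first $\norm y_{\Gamma,T}\le C\norm z$, and then $\norm{R_{\alpha,\gamma}-R_{0,\gamma}}\le C\alpha$.
\end{proof}

\section{Time domain decomposition}\label{sec:3}

Let $0=t_0<t_1<\dots<t_J=T$ with $J\ge2$, let $Q_j:=(t_{j-1},t_j)\times\Omega$, and let $\Gamma:=t_{J-1}$ be the last interface. We extend the algorithm AS1 of~\cite{CL} to this partition. For $\ell=1,2,\dots$ and successively for $j=1,\dots,J$, we solve the state and adjoint equations in $Q_j$ with
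\begin{equation}\label{AS1}
y_j^\ell(t_{j-1})=y_{j-1}^\ell(t_{j-1})\quad(j>1),\qquad
\lambda_j^\ell(t_j)=\lambda_{j+1}^{\ell-1}(t_j)\quad(j<J).\tag{AS1}
\end{equation}
In $Q_1$ we impose $y_1^\ell(0)=y_0$, and in $Q_J$ the final condition of~\eqref{S1} or~\eqref{S2}. As in~\cite{CL}, the two algorithms are called (S1-AS1) and (S2-AS1). For $j<J$, the local problem is the optimality system of a strictly convex problem with a linear final cost, so it is well posed.

Let $p_j^\ell$ be the error in $\lambda_{j+1}^\ell(t_j)$, $1\le j<J$. The errors solve the same equations with $y_0=0$ and $\hat y=0$. Hence $p^\ell=\K_{\alpha,\gamma}\,p^{\ell-1}$ for a bounded operator $\K_{\alpha,\gamma}$ on $H^{J-1}$, whose spectral radius $\rho_{\alpha,\gamma}$ is the convergence factor. We say that the algorithm \emph{converges} if $p^\ell\to0$ for every $p^0$. The states then converge uniformly in time and the controls converge in $L^2$. For $\alpha=0$,
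\begin{equation}\label{eq:K}
(\K_{0,\gamma}p)_j=e^{-(t_{j+1}-t_j)A}p_{j+1}\quad(j\le J-2),\qquad(\K_{0,\gamma}p)_{J-1}=-\nu R_{0,\gamma}\,y(\Gamma),
\end{equation}
where $y$ solves~\eqref{eq:state} with $y(0)=0$ and $\lambda(t)=e^{-(t_j-t)A}p_j$ in $Q_j$. Thus $\K_{0,\gamma}$ is compact for $\gamma\in(0,\infty]$, and convergence is equivalent to $\rho_{0,\gamma}<1$. We can now compare the two algorithms.

\begin{theorem}\label{thm:limit}
Fix $\omega$ and the partition, and let $(\alpha,\gamma)\to(0,\infty)$ in any manner. Then
\[
\varepsilon_{\alpha,\gamma}:=\norm{\K_{\alpha,\gamma}-\K_{0,\infty}}\to0\qquad\text{and}\qquad\rho_{\alpha,\gamma}\to\rho_{0,\infty}.
\]
Each nonzero eigenvalue of $\K_{0,\infty}$ is the limit of eigenvalues of $\K_{\alpha,\gamma}$ with the same total algebraic multiplicity. For each $q>\rho_{0,\infty}$ there is $C_q$ such that, for $(\alpha,\gamma)$ close enough to $(0,\infty)$,
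\[
\norm{\K_{\alpha,\gamma}^\ell-\K_{0,\infty}^\ell}\le C_q\,\varepsilon_{\alpha,\gamma}\,q^\ell\qquad\text{for all }\ell\ge1.
\]
\end{theorem}

\begin{proof}
The operator $\K_{\alpha,\gamma}$ is obtained by composing $R_{\alpha,\gamma}$ and the local maps
\[
(y(t_{j-1}),\lambda(t_j))\mapsto(y(t_j),\lambda(t_{j-1})),\qquad j<J.
\]
These maps do not depend on $\gamma$. They differ by $O(\alpha)$ in norm from their values at $\alpha=0$, by the argument leading to~\eqref{eq:alpha}, in which now $\psi=0$. Lemma~\ref{lem:R} thus gives $\varepsilon_{\alpha,\gamma}\to0$.

Consequently, the resolvents converge in norm, uniformly on every closed subset of the resolvent set of $\K_{0,\infty}$, with an error $O(\varepsilon_{\alpha,\gamma})$. Taking the set $|\zeta|\ge q$ gives $\limsup\rho_{\alpha,\gamma}\le\rho_{0,\infty}$. It also gives the last estimate, through $\K^\ell=\frac1{2\pi\mathrm i}\oint_{|\zeta|=q}\zeta^\ell(\zeta-\K)^{-1}d\zeta$. Since $\K_{0,\infty}$ is compact, each nonzero point of its spectrum is an isolated eigenvalue of finite multiplicity. The Riesz projections for any small circle around it converge in norm, so their ranks are eventually equal \cite[Chapter~IV, \S3]{Kato}. This proves the claim on eigenvalues, and with it $\liminf\rho_{\alpha,\gamma}\ge\rho_{0,\infty}$.
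\end{proof}

To decide when the limit factor is smaller than one, we compare the energy of a free adjoint state on $\omega$ before and after the last interface. For $\gamma\in(0,\infty]$, let
\[
\beta_\gamma(\Gamma):=\sup_{0\ne\psi\in V_\gamma}\frac{\norm{\chi\psi}_{0,\Gamma}^2}{|\psi|_\gamma^2},\qquad\text{so that}\quad\beta_\gamma(\Gamma)\le\beta_\infty(\Gamma).
\]

\begin{theorem}\label{thm:threshold}
For $\gamma\in(0,\infty]$ and every partition with last interface $\Gamma$,
\begin{equation}\label{eq:rho}
\rho_{0,\gamma}\le\max\big(\beta_\gamma(\Gamma),\beta_\gamma(\Gamma)^{1/(J-1)}\big),\qquad\text{with equality if }J=2.
\end{equation}
The function $\beta_\infty$ is an increasing bijection from $(0,T)$ onto $(0,\infty)$. Define $\Gamma_*=\Gamma_*(\omega,T)$ by $\beta_\infty(\Gamma_*)=1$.
\begin{enumerate}
\item[(a)] If $\Gamma<\Gamma_*$, then \textup{(S2-AS1)} converges for every partition with last interface $\Gamma$. So does \textup{(S1-AS1)} with $\alpha=0$ and any $\gamma>0$.
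\item[(b)] Let $J=2$. If $\Gamma\ge\Gamma_*$, then \textup{(S2-AS1)} does not converge. If $\Gamma>\Gamma_*$, neither does \textup{(S1-AS1)} for $(\alpha,\gamma)$ close enough to $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\K_{0,\gamma}p=\zeta p$ in the complexified space, with $\zeta\ne0$ and $p\ne0$. Let $\lambda\in V_\gamma$ be the adjoint state computed in $Q_J$ from $p$. Then $\lambda(\Gamma)=\zeta p_{J-1}$, and~\eqref{eq:K} gives $p_j=\zeta^{j-J}\lambda(t_j)$. Thus $\lambda\ne0$, and the adjoint state in $Q_j$ is $\zeta^{j-J}\lambda$. Taking $\psi=\lambda$ in~\eqref{eq:var}, and in~\eqref{eq:dual} on $(0,\Gamma)$, we find
\[
|\lambda|_\gamma^2+\sum_{j=1}^{J-1}\zeta^{j-J}\norm{\chi\lambda}_{t_{j-1},t_j}^2=0.
\]
Hence $1\le\beta_\gamma(\Gamma)\max(|\zeta|^{-1},|\zeta|^{1-J})$, which is the inequality in~\eqref{eq:rho}.

If $J=2$, then $\K_{0,\gamma}=-\Tr_\gamma\Tr_\gamma^*G$ with $G:=\int_0^\Gamma e^{-sA}\chi e^{-sA}ds$. Its nonzero spectrum is that of $-\Tr_\gamma^*G\Tr_\gamma$. The operator $\Tr_\gamma^*G\Tr_\gamma$ is compact and self-adjoint on $V_\gamma$, with quadratic form $\norm{\chi\psi}_{0,\Gamma}^2$. This proves the equality, and shows that the supremum defining $\beta_\gamma$ is finite and attained.

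Next, $\eta(\Gamma):=\beta_\infty(\Gamma)/(1+\beta_\infty(\Gamma))$ is the maximum of $\norm{\chi\psi}_{0,\Gamma}^2$ over the free adjoint states with $\norm{\chi\psi}_{0,T}=1$. This set does not depend on $\Gamma$. By~\eqref{eq:obs}, its elements are uniformly bounded on compact subsets of $[0,T)$. So $\eta$ is continuous on $[0,T)$, with $\eta(0)=0$, and $\eta(\Gamma)\to1$ as $\Gamma\to T$. For $\Gamma>0$ we have $\eta(\Gamma)>0$, so a maximizer satisfies $\psi(\Gamma)\ne0$. By~\eqref{eq:obs}, $\norm{\chi\psi}_{\Gamma,\Gamma'}>0$ for $\Gamma'>\Gamma$, and $\eta$ is strictly increasing. This proves the claim on $\beta_\infty$. Statements (a) and (b) now follow from~\eqref{eq:rho} and Theorem~\ref{thm:limit}, since a spectral radius larger than one excludes convergence by the uniform boundedness principle.
\end{proof}

If $\psi(T)$ is an eigenfunction for $\mu_i$, the quotient defining $\beta_\infty$ equals
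\[
\int_0^\Gamma e^{2\mu_i(t-\Gamma)}dt\Big/\int_\Gamma^Te^{2\mu_i(t-\Gamma)}dt=\frac{\coth(\mu_i(T-\Gamma))-1}{\coth(\mu_i\Gamma)+1},
\]
whatever $\omega$ is. This is the contraction factor computed in~\cite{CL}, and it decreases with $\mu_i$. For $\omega=\Omega$ the modes are orthogonal, so $\Gamma_*$ is exactly the right-hand side of~\eqref{eq:CL}. For any other $\omega$, it is at most this value. Both proofs use only observability and the compactness of $e^{-sA}$, so they also cover the finite difference setting of~\cite{CL}.

Beyond the threshold one can use relaxation, as in~\cite{GL}. For $J=2$ the spectrum of $\K_{0,\gamma}$ lies in $[-\beta_\infty,0]$. With $\vartheta=2/(2+\beta_\infty)$, the spectral radius of $(1-\vartheta)I+\vartheta\K_{0,\gamma}$ is therefore at most $\beta_\infty/(2+\beta_\infty)<1$ for all $\gamma$.

\section{Choice of the last interface}\label{sec:4}

By Theorem~\ref{thm:threshold} and the density of regular states, for $0<\tau<T$ we have $T-\Gamma_*\le\tau$ if and only if $\norm{f_\phi}_{\tau,T}\le\norm{f_\phi}_{0,\tau}$ for all $\phi\in H$. Hence $T-\Gamma_*$ is nondecreasing in $T$. Its limit $\tau_*(\omega)$ as $T\to\infty$ is characterized by
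\begin{equation}\label{eq:tau}
\tau_*(\omega)\le\tau\quad\Longleftrightarrow\quad\norm{f_\phi}_{\tau,\infty}^2\le\tfrac12\norm{f_\phi}_{0,\infty}^2\quad\text{for all }\phi\in H.
\end{equation}
If the last subdomain is longer than $\tau_*(\omega)$, then (S2-AS1) converges for all $T$ and $J$. If it is shorter, the two-subdomain algorithm diverges for large $T$.

The first eigenfunction gives $\tau_*(\omega)\ge\ln2/(2\mu_1)$. Estimate~\eqref{eq:obs} and the decay of the semigroup give $\tau_*(\omega)\le CL$. We obtain much smaller bounds in terms of
\[
S(\Lambda):=\sum_{\mu_i\le\Lambda}\frac1{\mu_i}.
\]
That such sums govern how far a sum of exponentials can spread is a theme of the theory of M\"untz polynomials; see~\cite{BE}. The next two lemmas use the classical tool of that theory, the Blaschke product. We shall use that $\sum\mu_i^{-3}<\infty$, by Weyl's law and $n\le3$.

\begin{lemma}\label{lem:upper}
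For $v\in H_\Lambda$, $0<a<\mu_1$ and $\tau\ge0$,
\begin{equation}\label{eq:muntz}
\norm{f_v}_{\tau,\infty}\le e^{-a\tau}\prod_{\mu_i\le\Lambda}\frac{\mu_i+a}{\mu_i-a}\;\norm{f_v}_{0,\infty}.
\end{equation}
If $s,E\ge0$ are such that $\norm{e^{-sA}\phi}\le e^E\norm{f_\phi}_{0,\infty}$ for all $\phi\in H$, then
\begin{equation}\label{eq:upper}
\tau_*(\omega)\le s+E/\Lambda+2S(\Lambda)+C\qquad\text{for all }\Lambda\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Write $v=\sum v_i$ with $Av_i=\mu_iv_i$. The Laplace transform of $f_v$ is $F(z)=\sum\chi v_i/(z+\mu_i)$. Let $B(z):=\prod_{\mu_i\le\Lambda}(\mu_i-z)/(\mu_i+z)$. The $H$-valued rational function $F/B$ vanishes at infinity and has no pole in $\operatorname{Re}z\le0$. It is thus the Laplace transform of an $L^2$ function supported in $(-\infty,0]$, and its $L^2$ norm on $\operatorname{Re}z=-a$ is at most its norm on $\operatorname{Re}z=0$. On the first line $|B|$ is at most the product in~\eqref{eq:muntz}, and on the second $|B|=1$. By Plancherel's theorem, the norm of $s\mapsto e^{as}f_v(s)$ in $L^2(0,\infty;H)$ is at most this product times $\norm{f_v}_{0,\infty}$. This proves~\eqref{eq:muntz}.

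Take $a=\mu_1/2$. Since $\ln\frac{1+x}{1-x}\le2x+x^3$ on $[0,\frac12]$, the product is at most $Ce^{2aS(\Lambda)}$. The whole factor in~\eqref{eq:muntz} is then at most $\frac14$ for $\tau=2S(\Lambda)+C$. Let $\norm{f_\phi}_{0,\infty}=1$ and $s':=s+(E+2)/\Lambda$, and write $e^{-s'A}\phi=v+v'$ with $v\in H_\Lambda$ and $v'\perp H_\Lambda$. Then $\norm{f_{v'}}_{0,\infty}\le\norm{v'}\le e^{-2}<\frac14$, so $\norm{f_v}_{0,\infty}\le\frac54$. We obtain $\norm{f_\phi}_{s'+\tau,\infty}\le\frac5{16}+\frac14<2^{-1/2}$, and~\eqref{eq:tau} gives~\eqref{eq:upper}.
\end{proof}

The term $2S(\Lambda)$ is also a lower bound, up to a constant, when the eigenfunctions up to $\Lambda$ are nearly constant on $\omega$.

\begin{lemma}\label{lem:lower}
Let $\Lambda\ge\mu_2$, let $\mu_1,\dots,\mu_N$ be the eigenvalues not exceeding $\Lambda$, and let $\delta$ be the smallest gap between them. Let $e_1,\dots,e_N$ be associated eigenfunctions which do not vanish at a point $x_0\in\Omega$. If
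\begin{equation}\label{eq:flat}
N\Big(\frac{2\Lambda}\delta\Big)^N\max_{i\le N}\sup_{x\in\omega}\Big|\frac{e_i(x)}{e_i(x_0)}-1\Big|\le\frac18,
\end{equation}
then $\tau_*(\omega)\ge2S(\Lambda)-C$, where $C$ depends only on $\Omega$ and $\kappa$.
\end{lemma}

\begin{proof}
For $i_0\ge2$, let $\tau:=2\sum_{i_0\le i\le N}\mu_i^{-1}$, and let $g$ have as its Laplace transform the Takenaka--Malmquist function
\[
\frac{\sqrt{2\mu_1}}{z+\mu_1}\prod_{i_0\le i\le N}\frac{\mu_i-z}{\mu_i+z}.
\]
Then $\norm g_{L^2(0,\infty)}=1$. Computing residues, we get $g(s)=\sum_{i\le N}c_ie^{-\mu_is}$ with $|c_i|\le\sqrt{2\mu_1}(2\Lambda/\delta)^N$. At $z=\mathrm i\xi$ the product equals $\exp(-2\mathrm i\sum\arctan(\xi/\mu_i))$, which differs from $e^{-\mathrm i\tau\xi}$ by at most $\min(2,|\xi|^3\sum_{i\ge i_0}\mu_i^{-3})$. By dominated convergence and Plancherel's theorem, we can fix $i_0$, independently of $\Lambda$, so that $g$ is within $\frac14$ of $\sqrt{2\mu_1}e^{-\mu_1(s-\tau)}\mathbf 1_{s>\tau}$ in $L^2$. Thus $\norm g_{L^2(0,\tau)}\le\frac14$ and $\tau\ge2S(\Lambda)-C$.

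Let $\phi:=\sum c_ie_i/e_i(x_0)$. By~\eqref{eq:flat}, $|(e^{-sA}\phi)(x)-g(s)|\le\frac18\sqrt{2\mu_1}e^{-\mu_1s}$ for $x\in\omega$. Therefore $\norm{f_\phi}_{0,\tau}\le\frac38|\omega|^{1/2}$ and $\norm{f_\phi}_{0,\infty}\ge\frac78|\omega|^{1/2}$. As $(3/7)^2<\frac12$, \eqref{eq:tau} gives $\tau_*(\omega)\ge\tau$.
\end{proof}

\begin{theorem}\label{thm:general}
The length $\tau_*(\omega)$ is finite for each $\omega$. It is bounded independently of $\omega$ if and only if $\sum_i1/\mu_i<\infty$, the sum being over distinct eigenvalues. If $n=1$, then for every $\omega$
\[
\frac{\ln2}{2\pi^2}\frac{|\Omega|^2}\kappa\le\tau_*(\omega)\le\frac4{3\pi}\frac{|\Omega|^2}\kappa.
\]
If $\omega\subset\Omega_0$ for a fixed compact set $\Omega_0\subset\Omega$, then as $|\omega|\to0$
\[
\tau_*(\omega)\le\Big(\frac{|\Omega|}{\pi\kappa}+o(1)\Big)\ln\ln\frac1{|\omega|}\quad(n=2),\qquad
\tau_*(\omega)\le C\Big(\ln\frac1{|\omega|}\Big)^{1/2}\quad(n=3).
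\]
\end{theorem}

\begin{proof}
By~\eqref{eq:obs} and~\eqref{eq:upper}, for all $s>0$ and $\Lambda\ge1$,
\[
\tau_*(\omega)\le s+C(L+L^2/s)/\Lambda+2S(\Lambda)+C<\infty.
\]
For $n=2$, Weyl's law gives $S(\Lambda)\le(\frac{|\Omega|}{4\pi\kappa}+o(1))\ln\Lambda$, and we take $s=1$, $\Lambda=L^2$. For $n=3$ it gives $S(\Lambda)\le C\sqrt\Lambda$, and we take $s=\sqrt L$, $\Lambda=L$.

If $\sum1/\mu_i<\infty$, then~\eqref{eq:muntz} extends by density to all $v\in H$, with a convergent infinite product that does not depend on $\omega$. So $\tau_*$ is bounded. For $n=1$ we have $\mu_i=i^2\mu_1$ and $\mu_1=\kappa\pi^2/|\Omega|^2$. With $a=9\mu_1/16$, the product equals $\sinh(3\pi/4)/\sin(3\pi/4)<e^{3\pi/4}/\sqrt2$. Hence $\tau_*\le3\pi/(4a)$, which is the stated upper bound. The lower bound is $\ln2/(2\mu_1)$.

Suppose $\sum1/\mu_i=\infty$, and choose an eigenfunction $e_i$ for each $\mu_i$. These functions are analytic, so at almost every $x_0$ none of them vanishes. For each $\Lambda$, condition~\eqref{eq:flat} holds for $\omega=B(x_0,r)$ with $r$ small. Thus $\tau_*(B(x_0,r))\to\infty$ as $r\to0$.
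\end{proof}

When $\sum1/\mu_i=\infty$, the effect is also present on a fixed horizon. By M\"untz's theorem, a finite sum $g=\sum c_ie^{-\mu_is}$ can approximate the indicator function of $(T-\Gamma,T)$ in $L^2(0,T)$. The choice $\psi(T)=\sum c_ie_i/e_i(x_0)$ then shows that $\beta_\infty(\Gamma)\to\infty$ as $r\to0$. In particular the equal splitting $\Gamma=T/2$, which always converges for $\omega=\Omega$, diverges for small balls around almost every point.

\section{Rectangles and boxes}\label{sec:5}

We now test Theorem~\ref{thm:general} on $\Omega=(0,l_1)\times\dots\times(0,l_n)$ and $\omega=B(x_0,r)$. We take for $\Omega_0$ a fixed closed ball around $x_0$, so that $L=n\ln(1/r)+O(1)$. In this section the constants may also depend on $x_0$.

\begin{theorem}\label{thm:box}
For almost all side lengths $(l_1,\dots,l_n)$ and almost every $x_0\in\Omega$, we have as $r\to0$
\begin{align*}
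&\tau_*(B(x_0,r))=\frac{|\Omega|}{2\pi\kappa}\ln L+O(\ln\ln L)&&\text{if }n=2,\\
&c\,(L/\ln L)^{1/3}\le\tau_*(B(x_0,r))\le CL^{1/3}\ln^9L&&\text{if }n=3.
\end{align*}
\end{theorem}

The normalized eigenfunctions and the eigenvalues are, for $m\in\{1,2,\dots\}^n$,
\[
e_m(x)=\prod_{i=1}^n\sqrt{2/l_i}\,\sin(\pi m_ix_i/l_i),\qquad\mu(m)=\sum_{i=1}^n\theta_im_i^2,\qquad\theta_i:=\kappa\pi^2/l_i^2.
\]
It suffices to consider almost every $\theta$ in $\Theta:=[1/b,b]^n$, for a fixed integer $b\ge2$. For $p\in\mathbb Z^n\setminus\{0\}$, the set of $\theta\in\Theta$ with $|\theta\cdot p|<|p|^{-n}$ has measure $O(|p|^{-n-1})$. By the Borel--Cantelli lemma, almost every $\theta$ satisfies $|\theta\cdot p|\ge c|p|^{-n}$ for all such $p$. In the same way, almost every $x_0$ satisfies $|\sin(\pi jx_{0,i}/l_i)|\ge cj^{-2}$ for all $i$ and all $j\ge1$. For such $\theta$ and $x_0$, all $M\ge2$ and all $m\ne m'$ in $Z_M:=\{1,\dots,M\}^n$,
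\begin{equation}\label{eq:dioph}
|\mu(m)-\mu(m')|\ge M^{-C},\qquad|e_m(x_0)|\ge M^{-C},\qquad\sup_\omega\Big|\frac{e_m}{e_m(x_0)}-1\Big|\le M^Cr.
\end{equation}
In particular the spectrum is simple, and counting lattice points gives, for large $\Lambda$,
\begin{equation}\label{eq:S}
S(\Lambda)=\frac{|\Omega|}{4\pi\kappa}\ln\Lambda+O(1)\quad(n=2),\qquad c\sqrt\Lambda\le S(\Lambda)\le C\sqrt\Lambda\quad(n=3).
\end{equation}

The upper bounds need better admissible pairs than those of Lemma~\ref{lem:spectral}. We isolate each mode by a differential operator in $x_1$ and in time. Every space derivative costs a factor $1/r$, so we use few of them. The symbol of the operator is given by the next lemma, in which $[P]$ is the sum of the moduli of the coefficients of a polynomial $P$. The proof treats most modes by diagonal dominance, in the spirit of Ingham's inequality, and the others by Lagrange interpolation.

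\begin{lemma}\label{lem:interp}
For almost every $\theta\in\Theta$ there is $C$ with the following property. Let $M\ge2$ be a power of $2$, let $k\in[1,M]$ be a power of $4$, and set
\[
d:=M^n/\sqrt k,\qquad X_m:=m_1^2/M^2,\qquad Y_m:=\mu(m)/(nbM^2)\qquad(m\in Z_M).
\]
For each $m\in Z_M$ there is a polynomial $P_m$ with $P_m(X_{m'},Y_{m'})=\delta_{mm'}$ for all $m'\in Z_M$, and
\[
\deg_XP_m\le4k,\qquad\deg_YP_m\le Cd\ln^7M,\qquad[P_m]\le\exp(Cd\ln^8M).
\]
\end{lemma}

\begin{proof}
Note that $X_m,Y_m\in[0,1]$, that $d$ is an integer, and that $k\le M\le d$. The Fej\'er-type kernel
\[
F_j(x):=\Big(\frac{\sin((2j+1)\arcsin x)}{(2j+1)x}\Big)^2
\]
is a polynomial of degree $4j$, with $F_j(0)=1$ and $0\le F_j(x)\le\min(1,(jx)^{-2})$ on $[-1,1]$. The recurrence for Chebyshev polynomials gives $[F_j]\le e^{Cj}$. Put
\[
\Phi_m(X,Y):=F_k(X-X_m)F_d(Y-Y_m),\qquad U_{M,k}(\theta):=\sum_{m\ne m'}\Phi_m(X_{m'},Y_{m'}),
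\]
so that $[\Phi_m]\le e^{Cd}$.

We first bound the mean of $U_{M,k}$, with constants depending only on $b$. Let $\Delta_i:=|m_i^2-m_i'^2|$. Integrating first in a variable $\theta_i$ for which $\Delta_i$ is largest, we get
\[
\int_\Theta F_d(Y_{m'}-Y_m)\,d\theta\le\frac{CM^2}{d\max_i\Delta_i}\qquad(m\ne m').
\]
Since $\Delta_i=|m_i-m_i'|(m_i+m_i')$ and $F_k(x)\le1/(k|x|)$, we also have
\[
\sum_{m_i\ne m_i'}\frac1{\Delta_i}\le C\ln^2M,\qquad
\sum_{m_1,m_1'}F_k\Big(\frac{\Delta_1}{M^2}\Big)\le M+\frac{CM^2\ln^2M}k\le\frac{CM^2\ln^2M}k.
\]
The pairs with $\Delta_i\ne0$ for some $i\ge2$ therefore contribute to $\int_\Theta U_{M,k}$ at most
\[
\frac{CM^2}d\cdot\frac{M^2\ln^2M}k\cdot\ln^2M\cdot M^{2n-4}=Cd\ln^4M.
\]
The other pairs differ only in the first index. They contribute at most $Cd^{-1}M^{n+1}\ln^2M\le Cd\ln^2M$, because $M^{n+1}\le M^{2n-1}\le d^2$. For $M=2^j$ there are at most $j+1$ values of $k$. Hence $\sum_{M,k}U_{M,k}/(d\ln^7M)$ is integrable on $\Theta$. For almost every $\theta$ there is thus a constant $C$ such that $U_{M,k}\le Cd\ln^7M$ for all $M$ and $k$.

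Call $m$ \emph{good} if $\sum_{m'\ne m}\Phi_m(X_{m'},Y_{m'})\le\frac12$. The set $\mathcal B$ of the other indices has at most $2U_{M,k}$ elements. The matrix $(\Phi_m(X_{m'},Y_{m'}))$, restricted to good indices, has unit diagonal and off-diagonal row sums at most $\frac12$. So it has an inverse with absolute row sums at most $2$. For each good $m$, this gives a linear combination $\Psi_m$ of the $\Phi_{m'}$ such that $\Psi_m(X_{m'},Y_{m'})=\delta_{mm'}$ for good $m'$, and $[\Psi_m]\le2e^{Cd}$. For every $m\in Z_M$ let
\[
\Pi_m(Y):=\prod_{m'\in\mathcal B\setminus\{m\}}\frac{Y-Y_{m'}}{Y_m-Y_{m'}}.
\]
By~\eqref{eq:dioph}, $[\Pi_m]\le M^{C|\mathcal B|}$. The polynomials
\[
P_m:=\Pi_m\Psi_m\quad(m\text{ good}),\qquad P_m:=\Pi_m-\sum_{m'\text{ good}}\Pi_m(Y_{m'})P_{m'}\quad(m\in\mathcal B)
\]
take the required values. They satisfy the bounds because $|\mathcal B|\le Cd\ln^7M$ and $[\,\cdot\,]$ is submultiplicative.
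\end{proof}

\begin{lemma}\label{lem:adm}
Let $\theta$ and $x_0$ satisfy~\eqref{eq:dioph} and Lemma~\ref{lem:interp}, and let $M,k,d$ be as in that lemma. If $r$ is small enough and $\sqrt b\le M\le L$, then $\big(M^2/b,\ C(kL+d\ln^8M)\big)$ is admissible.
\end{lemma}

\begin{proof}
Let $\Lambda:=M^2/b$, $v=\sum a_me_m\in H_\Lambda$ and $w(s):=e^{-sA}v$. All the indices $m$ that occur lie in $Z_M$, so for each of them
\[
P_m\Big(-\frac{l_1^2}{\pi^2M^2}\partial_{x_1}^2,\ -\frac1{nbM^2}\partial_s\Big)w=a_me^{-\mu(m)s}e_m.
\]
Let $h_j(t):=t^j(1-t)^j$ for $j\ge1$. Its derivatives of order less than $j$ vanish at $0$ and $1$, those of order at most $j$ are bounded by $(4j)^j$ on $[0,1]$, and $\int_0^1h_j\ge16^{-j}$. Let $q:=1+\deg_YP_m$. We multiply the identity by
\[
h_q(\Lambda s)\,h_{8k}\big(2(x_1-x_{0,1})/r\big)
\]
and integrate over $s\in(0,1/\Lambda)$ and $x\in x_0+(0,r/2)^n\subset\omega$. On the left, all derivatives can be moved onto this test function without boundary terms. On the right, $e^{-\mu(m)s}\ge1/e$. Also $e_m/e_m(x_0)\ge\frac12$ on $\omega$ by~\eqref{eq:dioph}, since $L^Cr\to0$. The Cauchy--Schwarz inequality gives
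\[
M^{-C}16^{-q-8k}r^n|a_m|\le[P_m]\,(4q)^q\,(Ck/r)^{8k}\,\norm{f_v}_{0,1/\Lambda}.
\]
Here $q\ln(4q)\le Cd\ln^8M$, $k\ln k\le d\ln M$ and $\ln(1/r)\le CL$. Summing over at most $M^n$ indices completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
By~\eqref{eq:dioph}, the left-hand side of~\eqref{eq:flat} is at most $r\exp(C\Lambda^{n/2}\ln\Lambda)$ for large $\Lambda$. Since $r\le Ce^{-L/n}$, Lemma~\ref{lem:lower} applies for small $r$ with $\Lambda=c(L/\ln L)^{2/n}$ and $c$ small. Together with~\eqref{eq:S}, it gives both lower bounds.

For the upper bounds, let $M$ be a power of $2$ with $L^{1/n}\le M\le L^{2/n}$. Let $k$ be the largest power of $4$ not exceeding $(M^n/L)^{2/3}$. Then $1\le k\le M^{n/3}\le M$, and both $kL$ and $d$ are at most $2L^{1/3}M^{2n/3}$. By Lemma~\ref{lem:adm}, the pair $(M^2/b,W(M))$ is admissible, where
\[
W(M):=CL^{1/3}M^{2n/3}\ln^8L.
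\]
Set $M_*:=L^{1/2}\ln^{12}L$ if $n=2$, and $M_*:=L^{1/3}$ if $n=3$. Let $M_0>\dots>M_N$ be the powers of $2$ in $[M_*,L^{2/n}]$. For small $r$ we have $M_0\ge L^{2/n}/2$ and $M_N\le2M_*$.

Let $\norm{f_\phi}_{0,\infty}\le1$. At time $s_0:=L^{1-2/n}$, estimate~\eqref{eq:obs} gives $\norm{e^{-s_0A}\phi}\le\exp(CL^{1+2/n})$. We now apply the first part of Lemma~\ref{lem:step} with the pairs for $M_0,\dots,M_N$ in turn. The first step takes a time at most $CL^{1+2/n}/M_0^2\le Cs_0$. Step $j\ge1$ takes the time $bW(M_{j-1})/M_j^2\le CW(M_j)/M_j^2$. At the end, the norm is at most $e^{W(M_N)}$. These times do not depend on $\phi$, so~\eqref{eq:upper} applies with $E=W(M_N)$ and $\Lambda=M_N^2$. It yields
\[
\tau_*(\omega)\le CL^{1-2/n}+CL^{1/3}\ln^8L\sum_{j=0}^NM_j^{2n/3-2}+2S(4M_*^2).
\]
For $n=2$, the sum is at most $CM_*^{-2/3}=CL^{-1/3}\ln^{-8}L$, so the first two terms are bounded. By~\eqref{eq:S}, the last term is $\frac{|\Omega|}{2\pi\kappa}\ln L+O(\ln\ln L)$. For $n=3$, the sum has $O(\ln L)$ terms equal to one, and the last term is $O(L^{1/3})$.
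\end{proof}

Theorem~\ref{thm:box} shows that the order $\ln\ln(1/|\omega|)$ in Theorem~\ref{thm:general} is optimal for $n=2$, and that its constant is within a factor two of the best possible. For $n=3$, the best exponent valid for all domains lies between $1/3$ and $1/2$. We do not know whether some domain attains the larger constant or the larger exponent.

\end{document}
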